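\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,fullpage,enumerate}
\usepackage[titletoc,title]{appendix}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf 1}

\title{High dimensional aggregation for regenerative time-series: the error floor of network-wide forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the regenerative vector autoregression of Bouchouia and Portier, $n$ independent days of traffic are observed on $p$ road sections, and the LASSO predicts a typical section almost as well as if the dependency graph were known. No method can do the same for the average speed of the network. Suppose that the variables, the sparsity and the length of the day are bounded, that a restricted eigenvalue condition holds, that the noise averages out across sections, and that $n\le p\le n^K$. The minimax excess risk for the average speed is then of order $\log(p)/(n\sqrt p)+(\log(p)/n)^2$, while fitting the sections separately costs at least order $1/n$. The second term is a floor: past $p\approx n^2$, more sections bring no further polynomial gain, even with independent innovations. If the initial state is well-conditioned and sub-Gaussian, and the first innovations are independent and homoscedastic, the net influences of the sections are estimated at the minimax rate $\sqrt{\log p}/(n\sqrt p)+1/(n^2\log p)$, provided that $\log p/\log n$ stays away from $2$.
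\end{abstract}

\section{Introduction}

A traffic model is often used to answer questions about a whole city. One wants to know how fast the network will be moving in fifteen minutes, or which roads drive all the others. Such quantities are sums over many sections, so one may hope that the errors made on each section cancel. This paper determines how much cancellation is possible.

Bouchouia and Portier (2019) describe the speeds $W_t\in\mathbb R^p$ at the instants $t=0,\ldots,T$ of a day by the \textit{regenerative VAR}
\begin{align}\label{model}
W_t=b^\star_t+A^\star W_{t-1}+\epsilon_t ,
\end{align}
where the $n$ observed days are independent and each row of $A^\star$ has a bounded number of nonzero entries. Their Proposition 5 bounds the excess risk of the LASSO, averaged over the sections, by $O_P(\log(p)/n)$. Not knowing the graph therefore costs only a logarithm. Their data analysis also displays two network-wide quantities: the \textit{average speed} (their Figure 1(e)) and an \textit{influence map} built from column sums of the estimated matrix (their Section 5.3). The first is governed by, and the second is a variant of, the vector
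\begin{align*}
\beta^\star=p^{-1}A^{\star\top}\one .
\end{align*}
By convexity, their bound $\log(p)/n$ carries over to the average speed. With a known graph and independent innovations, the errors of the $p$ regressions cancel and the benchmark is $1/(np)$. We locate the best possible rate between the two when $T$ and the sparsity are fixed and $n\le p\le n^K$.

\begin{enumerate}[(i)]
\item Every method that fits the sections separately and averages the results has worst-case risk at least $\log(2)/(9n)$. No tuning or row-wise debiasing of the LASSO gains more than the logarithm.
\item Under uniform versions of the assumptions of Bouchouia and Portier, and if the averaged noise has variance $O(1/p)$, the minimax excess risk for the average speed is of order
\[
\frac{\log p}{n\sqrt p}+\Big(\frac{\log p}{n}\Big)^2 .
\]
The lower bound holds with binary variables, at most one parent per section, and innovations that are independent given the past.
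\item If, in addition, $W_0$ is well-conditioned and sub-Gaussian and the first innovations are independent and homoscedastic, the minimax squared error for $\beta^\star$ is of order
\[
\frac{\sqrt{\log p}}{n\sqrt p}+\frac1{n^2\log p}.
\]
The lower bound holds in the whole range. The upper bound is proved for $p\le n^{2-\alpha}$ and for $p\ge n^{2+\alpha}$, with any fixed $\alpha>0$.
\end{enumerate}

The main finding is the second term in (ii) and (iii). The averaged noise vanishes as $p$ grows, but the averaged data give only $nT$ linear measurements of $\beta^\star$. Anything more must come from nonlinear statistics of the individual sections, and their signals can be too weak for that. As a result, averaging over the network gains at most a factor $n$, up to logarithms.

Whether to forecast an aggregate directly or through its components is an old question in econometrics; see Grunfeld and Griliches (1960), Hendry and Hubrich (2011) and, recently, Nguyen et al.\ (2026). We are not aware of a minimax answer in the sparse high-dimensional setting. Bounds for sparse VAR models (Kock and Callot, 2015; Basu and Michailidis, 2015) and for row-sparse matrices (Klopp and Tsybakov, 2015) concern single rows or the whole matrix, where errors cannot cancel. The closest results are on linear functionals of sparse Gaussian means (Cai and Low, 2004; Collier et al., 2017; Xie and Huang, 2025). In particular, Collier and Dalalyan (2017) estimate a sum of many vectors, most of which are zero, and obtain a square-root gain by group thresholding. The first term in (iii) is a relative of their result, and we use their device to attain it. In those models every entry is observed directly, so the shortage of linear measurements does not arise. Terms of order $(\log(p)/n)^2$ appear in upper bounds for averaged debiased LASSO estimators (Lee et al., 2017). There the regressions share one parameter, and pooling the data removes the term. Here no estimator removes it.

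The proofs borrow several tools. The lower bound in (ii) hides a latent factor in the choice of the parents, and uses soft covering (Wyner, 1975). The floor in (iii) combines moment matching, developed for nonsmooth functionals by Lepski et al.\ (1999) and Cai and Low (2011), with the van Trees argument (Gill and Levit, 1995) applied in the kernel of the design. The upper bounds correct a pilot LASSO in a second regression, as in transfer learning (Li et al., 2022), by exponentiated gradient (Kivinen and Warmuth, 1997; Srebro et al., 2010). To reach $1/(n^2\log p)$, the prior of that algorithm is learned from Fourier counts of nonzero entries (Jin, 2008; Carpentier and Verzelen, 2019), computed on debiased scores (Javanmard and Montanari, 2014).

Section \ref{sec:frame} sets the framework. Section \ref{sec:speed} treats the average speed and Section \ref{sec:infl} the influence map. The proofs are in the Appendix.

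\section{Probabilistic framework}\label{sec:frame}

A day is a random matrix $W=(W_0,\ldots,W_T)\in\mathbb R^{p\times(T+1)}$ with law $P$. Put $X=(W_0,\ldots,W_{T-1})$, $Y=(W_1,\ldots,W_T)$ and $\Sigma=E[(X-EX)(X-EX)^\top]$. Let $(b^\star,A^\star)$ minimize $E\|Y-b-AX\|_F^2$ over $b\in\mathbb R^{p\times T}$ and $A\in\mathbb R^{p\times p}$. The residual $\epsilon=Y-b^\star-A^\star X$ satisfies $E\epsilon=0$ and $E[\epsilon X^\top]=0$. We write $A_k^\star\in\mathbb R^p$ for the $k$-th row of $A^\star$ and $S_k$ for its support.

The integers $s,T\ge1$ and the numbers $K\ge 1$ and $\kappa\ge\max(2,T)$ are fixed throughout.

\begin{assumption}[regeneration and dimension]\label{a1}
The days $W^{(1)},\ldots,W^{(n)}$ are independent with law $P$, and $n\le p\le n^K$.
\end{assumption}

\begin{assumption}[bounded sparse model]\label{a2}
All entries of $W$ lie in $[-1,1]$. For each $k$, $|S_k|\le s$, and $u^\top\Sigma u\ge\|u\|_2^2/\kappa$ whenever $\|u_{S_k^c}\|_1\le3\|u_{S_k}\|_1$.
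\end{assumption}

These are the boundedness, sparsity and restricted eigenvalue conditions of Bouchouia and Portier, with uniform constants. They allow a shock common to all sections, which would not average out. The next condition excludes it. It holds, for instance, when the residuals of different sections are uncorrelated.

\begin{assumption}[averaging of the noise]\label{a3}
$E\|p^{-1}\epsilon^\top\one\|_2^2\le\kappa/p$.
\end{assumption}

Let $\mathcal P$ be the set of laws satisfying Assumptions \ref{a2} and \ref{a3}. The average speed is $\overline Y=p^{-1}Y^\top\one\in\mathbb R^T$, and its best linear predictor is $f^\star(X)=p^{-1}b^{\star\top}\one+X^\top\beta^\star$. A \textit{forecaster} is a map $f=(f_1,\ldots,f_T)$ in which $f_t$ is any function of $W_0,\ldots,W_{t-1}$. Its error on a new day is
\[
\overline{\mathcal E}(f)=E\|f(X)-f^\star(X)\|_2^2 .
\]
This is the excess risk for predicting $\overline Y$ when $f(X)=b+X^\top\beta$. In all our lower bound examples $f^\star$ is the conditional mean given the past, so it is the excess risk of every $f$.

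From now on, $c$ and $C$ denote positive constants that depend only on $(s,T,\kappa,K)$, and on $\alpha$ where it appears. The same goes for the meaning of ``$n$ large enough''. The estimators may use these parameters.

\section{Forecasting the average speed}\label{sec:speed}

\subsection{Section-wise methods}

Call an estimated forecaster \textit{section-wise} if $\hat f=p^{-1}\sum_k\hat f^k$, where $\hat f^k$ is computed from the covariates $(X^{(i)})_i$, the $k$-th rows of the outputs $(Y^{(i)})_i$, and possibly an independent random seed. This covers least-squares, LASSO, ridge and elastic net, with a fixed penalty or one cross-validated in each section. It also covers any nonlinear learner trained on one section at a time.

\begin{proposition}\label{p:sep}
Under Assumption \ref{a1}, every section-wise forecaster satisfies
\[
\sup_{P\in\mathcal P}E\,\overline{\mathcal E}(\hat f)\ge\frac{\log 2}{9n}.
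\]
\end{proposition}

A section-wise method must either shrink a weak coefficient or pay for its variance on all $p$ candidate parents. When every section has the same weak parent, the shrinkage biases add up.

\subsection{Minimax rate}

\begin{proposition}\label{p:speed}
Under Assumption \ref{a1}, for $n$ large enough,
\[
c\left\{\frac{\log p}{n\sqrt p}+\Big(\frac{\log p}{n}\Big)^2\right\}\le\inf_{\hat f}\sup_{P\in\mathcal P}E\,\overline{\mathcal E}(\hat f)\le C\left\{\frac{\log p}{n\sqrt p}+\Big(\frac{\log p}{n}\Big)^2\right\}.
\]
The lower bound already holds over laws with entries in $\{-1,1\}$, at most one nonzero coefficient per row of $A^\star$, $\Sigma\succeq(3/4)I$, and residuals that are centered and independent across sections given the past. The upper bound is attained by a linear forecaster.
\end{proposition}

The optimal procedure is short. The averaged LASSO misses $\beta^\star$ by $O(\sqrt{\log(p)/n})$ in $\ell_1$-norm. One then regresses the averaged residual, whose noise variance is $O(1/p)$, over an $\ell_1$-ball of that radius.

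This second stage discards all but one of the $p$ residual series, and the lower bound says that nothing is lost. In the example behind it there are $m$ types of morning, each with its own pattern of speeds. The parents are slightly more likely than other sections to agree with a hidden sign attached to each type. This moves the average speed by about $\log(p)/\sqrt{nm}$. The signs cannot be learned if $m\gtrsim\sqrt p\log p$, because the signal is too weak, or if $m\ge 2n$, because half of the types are never seen.

\section{Influence of the sections}\label{sec:infl}

The entry $\beta^\star_\ell$ is the net effect of section $\ell$ on the next average speed. To estimate it, we work in a more regular class. This class also shows that the floor is not an artifact of the strongly dependent mornings used above.

\begin{assumption}[regular first step]\label{a4}
It holds that $\cov(W_0)\succeq I/\kappa$ and $E\exp\{u^\top(W_0-EW_0)\}\le\exp(\kappa\|u\|_2^2/2)$ for all $u\in\mathbb R^p$. Given $W_0$, the entries of $\epsilon_1$ are independent and centered, and their variances do not depend on $W_0$.
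\end{assumption}

Let $\mathcal P_0$ be the set of laws in $\mathcal P$ that satisfy Assumption \ref{a4}. The covariance of $W_0$ and the laws of the innovations remain unknown.

\begin{proposition}\label{p:low}
Under Assumption \ref{a1}, for $n$ large enough,
\[
\inf_{\hat\beta}\sup_{P\in\mathcal P_0}E\|\hat\beta-\beta^\star\|_2^2\ge c\left\{\frac{\sqrt{\log p}}{n\sqrt p}+\frac1{n^2\log p}\right\}.
\]
This holds even if $W_0$ is known to be uniform on $\{-1,1\}^p$.
\end{proposition}

\begin{proposition}\label{p:up}
Fix $\alpha\in(0,1]$. Suppose that Assumption \ref{a1} holds and that $p\le n^{2-\alpha}$ or $p\ge n^{2+\alpha}$. For $n$ large enough, there is an estimator such that
\[
\sup_{P\in\mathcal P_0}E\|\hat\beta-\beta^\star\|_2^2\le C\left\{\frac{\sqrt{\log p}}{n\sqrt p}+\frac1{n^2\log p}\right\}.
\]
\end{proposition}

When $T=1$, these are also the rates for $\overline{\mathcal E}$ over $\mathcal P_0$. The lower bound transfers by Bessel's inequality, and the upper bound by fitting the intercept as in Appendix \ref{s:upspeed}. The floor is then smaller than in Proposition \ref{p:speed} by a factor of order exactly $\log^3p$. Two logarithms are gained because deconvolution across sections resolves coefficients down to $1/\sqrt{n\log p}$, well below the LASSO threshold $\sqrt{\log(p)/n}$. The third is gained because the columns that carry the remaining error can be approximately located.

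\paragraph{Comparison with a known graph.} Take $T=1$ and $P\in\mathcal P_0$, and run least-squares on the true supports. Given the covariates, the $p$ row errors are independent and centered. With probability tending to one, they all have conditional second moment $O(1/n)$. Their average therefore has squared norm $O_P(1/(np))$. By Proposition \ref{p:low}, not knowing the graph costs a factor at least of order $\sqrt{p\log p}+p/(n\log p)$, instead of $\log p$.

\paragraph{The positive-part criterion.} Bouchouia and Portier rank sections by $C_\ell(A)=\sum_k\max(A_{k\ell},0)$. We have $p\beta^\star=C(A^\star)-C(-A^\star)$. Replacing $W_t$ by $(-1)^tW_t$ preserves $\mathcal P_0$ and changes $A^\star$ into $-A^\star$. Hence Proposition \ref{p:low} also holds for $p^{-1}C(A^\star)$, with $c/4$ in place of $c$. We claim no matching upper bound for that functional.

\section{Conclusion}

The near-oracle accuracy of the LASSO in the regenerative VAR is a statement about single sections. For network-wide quantities, section-wise methods stay at order $1/n$, a joint correction reaches $n^{-1}p^{-1/2}+n^{-2}$ up to logarithms, and no method does better. The logarithms were determined in two classes, for bounded sparsity and polynomial dimension. In $\mathcal P_0$, the case $p=n^{2+o(1)}$ is settled only up to logarithmic factors, by Proposition \ref{p:low} and inequality \eqref{e:slope} below. Growing sparsity and superpolynomial $p$ are also left open.

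\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \textit{Ann. Statist.}, 43.

Bouchouia, M. and Portier, F. (2019). High dimensional regression for regenerative time-series: an application to road traffic modeling. arXiv:1910.11095.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.}, 24.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \textit{Ann. Statist.}, 32.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Ann. Statist.}, 39.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \textit{Ann. Statist.}, 47.

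Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \textit{Ann. Statist.}, 45.

Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Cover, T. M. and Thomas, J. A. (2006). \textit{Elements of Information Theory}, 2nd edition. Wiley.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, 1.

Grunfeld, Y. and Griliches, Z. (1960). Is aggregation necessarily bad? \textit{Rev. Econ. Stat.}, 42.

Hendry, D. F. and Hubrich, K. (2011). Combining disaggregate forecasts or combining disaggregate information to forecast an aggregate. \textit{J. Bus. Econ. Statist.}, 29.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58.

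Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \textit{J. Mach. Learn. Res.}, 15.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \textit{J. R. Stat. Soc. B}, 70.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. \textit{Inform. and Comput.}, 132.

Klopp, O. and Tsybakov, A. B. (2015). Estimation of matrices with row sparsity. arXiv:1509.00319.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. \textit{J. Econometrics}, 186.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. \textit{J. Mach. Learn. Res.}, 18.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probab. Theory Related Fields}, 113.

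Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \textit{J. R. Stat. Soc. B}, 84.

Nguyen, M., Vahid, F. and Wickramasuriya, S. L. (2026). Hierarchical forecasting: the role of information. arXiv:2605.29611.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. \textit{Adv. Neural Inf. Process. Syst.}, 23.

Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.

Wyner, A. D. (1975). The common information of two dependent random variables. \textit{IEEE Trans. Inform. Theory}, 21.

Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.
\par}

\begin{appendices}

\section{Proofs of the stated results}

Put $\delta=\log(p)/n$. A \textit{sign} is a variable with values in $\{-1,1\}$. Except in the first proof, $n$ is taken large enough without further mention.

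\subsection{Proof of Proposition \ref{p:sep}}

The argument is a constrained risk inequality in the manner of Brown and Low (1996). Define $P_{\ell,a}$ as follows. We set $W_t=0$ for $t\le T-2$ and take $W_{T-1}$ uniform on $\{-1,1\}^p$. Given $W_{T-1}$, the entries of $W_T$ are independent signs with mean $aW_{\ell,T-1}$. Then $\Sigma=I$, $\beta^\star=ae_\ell$ and $P_{\ell,a}\in\mathcal P$. Write $E_0$ for the case $a=0$.

Let $F_{k\ell}=2^{-p}\sum_{x\in\{-1,1\}^p}x_\ell\hat f^k_T(0,\ldots,0,x)$ and $\hat\beta_\ell=p^{-1}\sum_kF_{k\ell}$. By Bessel's inequality, $\|\hat\beta-\beta^\star\|_2^2\le\overline{\mathcal E}(\hat f)$. Denoting the worst-case risk by $R$, there is thus an $\ell$ with $E_0\hat\beta_\ell^2\le R/p$. Fix it and take $a^2=\log(2)/n$.

Let $\mathcal X$ be generated by the covariates and the seed, whose law does not depend on $a$. Given $\mathcal X$, the variables $F_{k\ell}$ are independent across $k$. The $\chi^2$-divergence between the two conditional laws of the outputs of one section is $(1+a^2)^n-1\le1$. By the Cauchy--Schwarz inequality,
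\[
\big|E_{\ell,a}[\hat\beta_\ell|\mathcal X]-E_0[\hat\beta_\ell|\mathcal X]\big|\le p^{-1}\sum_k\var_0(F_{k\ell}|\mathcal X)^{1/2}\le\{p\var_0(\hat\beta_\ell|\mathcal X)\}^{1/2}.
\]
Taking expectations gives $a-\sqrt R\le E_{\ell,a}\hat\beta_\ell\le\sqrt{R/p}+\sqrt R$, so $R\ge a^2/9$. \qed

\subsection{Sign models}\label{s:sign}

The remaining lower bounds use the following laws. The first $q=\lfloor p/2\rfloor$ sections are \textit{sources} and the other $N=p-q$ are \textit{leaves}. The rows of $A$ indexed by sources vanish. Each leaf has at most one nonzero coefficient, of modulus at most $1/2$, on a source called its parent. Given the past, the entries of $W_t$ are independent signs with mean vector $AW_{t-1}$. At time $0$ the leaves are independent uniform signs, independent of the sources.

Then $A^\star=A$ and $b^\star=0$. Given the past, the residuals are independent and centered, with variances $1-\|A_k\|_2^2$. The law is in $\mathcal P$ if $\cov(W_0)\succeq(3/4)I$, and in $\mathcal P_0$ if $W_0$ is uniform.

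Put $n'=nT$. Let $x_j\in\{-1,1\}^{n'}$ list the values of source $j$ at times $0,\ldots,T-1$ over the $n$ days. Given the sources, the values at times $1,\ldots,T$ of a leaf with parent $j$ and coefficient $\theta$ have density
\begin{align}\label{e:dens}
y\longmapsto\prod_{i=1}^{n'}(1+\theta x_{ji}y_i)
\end{align}
with respect to the uniform law $\mathcal U$, independently across leaves. We call these values the leaf data. The other observations are independent uniform signs and carry no information. In each proof we put a prior on such laws and bound the Bayes risk from below.

\subsection{Proof of the lower bound in Proposition \ref{p:speed}}

\paragraph{The prior.} Set
\[
m=2\min\big(n,\lceil\sqrt p\log p\rceil\big),\qquad a=\frac1{16K},\qquad c_0=\min\Big(2^{-12},\frac a{6T}\Big),\qquad\theta^2=c_0\delta .
\]
Note that $m\ge p^{1/(2K)}$. Let $r$ be the largest even integer with $r^2\le am\log p$, and $\tau=r/m$. Then $a\log(p)/(2m)\le\tau^2\le a\log(p)/m$.

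Draw $\xi,u_1,\ldots,u_q$ independently and uniformly in $\{-1,1\}^m$. They stay fixed across days. Each day has a type $I$, uniform on $\{1,\ldots,m\}$, a uniform sign $\sigma$, and signs $\chi_1,\ldots,\chi_q$ with mean $1/2$, all independent. The sources start at
\[
W_{j,0}=\sigma\,u_{jI}\,\chi_j .
\]
Conditioning on $(I,\sigma)$ shows that $\cov(W_0)\succeq(3/4)I$ for every value of $(u_j)_j$.

Call $j$ \textit{eligible} if $\langle u_j,\xi\rangle=r$. By Lemma \ref{l:aux}(a), this has probability $\varpi\ge p^{-a}/\sqrt{2m}$. Let $M=\lfloor q\varpi/2\rfloor$, so that $M\ge cp^{1-a}/\sqrt m$. Let $\mathcal A$ be the event that at least $M$ sources are eligible. It is independent of $\xi$, and $P(\mathcal A)\ge1/2$ because $q\varpi\to\infty$. On $\mathcal A$, let $S$ consist of the first $M$ eligible sources. Each leaf independently picks a uniform parent in $S$, with coefficient $\theta$. Off $\mathcal A$, set $A=0$.

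Given $\xi$, $\mathcal A$ and $S$, the vectors $(u_j)_{j\in S}$ are independent and uniform on $\{u:\langle u,\xi\rangle=r\}$. In particular their mean is $\tau\xi$.

\paragraph{Information about $\xi$.} Let $\mathcal D$ collect the types and the signs $\sigma$ of the $n$ observed days. If $m=2n$, let $H$ be the set of types that do not occur in $\mathcal D$. If $m<2n$, let $H=\{1,\ldots,m\}$. In both cases $|H|\ge m/2$.

Let $\mathcal G_0$ be generated by $(u_j)_j$, $\mathcal D$, $(x_j)_j$ and $\xi_{H^c}$. Given $\mathcal G_0$, the vector $\xi_H$ is uniform. Let $\mathcal G$ be obtained by adding $1_{\mathcal A}$ and all the data, and let $\mathcal I$ be the mutual information between $\xi_H$ and $\mathcal G$ given $\mathcal G_0$. We claim that
\begin{align}\label{e:info}
\mathcal I\le2c_0m .
\end{align}

Write $P_x$ for the law \eqref{e:dens} when the parent takes the values $x$. On $\mathcal A$, given $\xi$ and $\mathcal G_0$, the leaves are independent with law $\overline P=M^{-1}\sum_{j\in S}P_{x_j}$. Off $\mathcal A$ their law is $\mathcal U$. Hence, for any $\mathcal G_0$-measurable law $Q'$,
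\begin{align}\label{e:var}
\mathcal I\le\log2+N\,E[\KL(\overline P\|Q')\,|\,\mathcal A].
\end{align}

Given $(\xi,\mathcal D,\mathcal A,S)$, the vectors $(x_j)_{j\in S}$ are independent with a common law that depends only on $(\xi,\mathcal D)$. Let $x,x'$ be two independent draws from it, and let $Q=E_xP_x$ be the conditional mean of $\overline P$. We bound $\KL$ by $\chi^2$, and then use Jensen's inequality in the form $1/Q(y)\le E_{x'}[1/P_{x'}(y)]$. This gives, conditionally,
\begin{align}\label{e:cover}
E\,\KL(\overline P\|Q)\le\frac1M\sum_y\frac{E_xP_x(y)^2}{Q(y)}\le\frac1ME_{x,x'}\sum_y\frac{P_x(y)^2}{P_{x'}(y)}\le\frac{(1+6\theta^2)^{n'}}M\le\frac{p^a}M .
\end{align}
The third step holds because the $\chi^2$-divergence between signs with means $\theta$ and $-\theta$ is $4\theta^2/(1-\theta^2)\le6\theta^2$. Moreover $Np^a/M\le C\sqrt m\,p^{2a}=o(m)$.

Suppose that $m=2n$. For an eligible $u$, the law of $(u_I\xi_I)_I$ does not depend on $\xi$, and $x$ involves only the coordinates of $u$ outside $H$. So $Q$ is a function of $(\mathcal D,\xi_{H^c})$. Taking $Q'=Q$ in \eqref{e:var} proves \eqref{e:info}.

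Suppose that $m<2n$, so that $m\ge2\sqrt p\log p$. Take $Q'=\mathcal U$ and use
\[
E\,\KL(\overline P\|\mathcal U)=E\,\KL(\overline P\|Q)+E\,\KL(Q\|\mathcal U).
\]
Let $u,u'$ be the eligible vectors behind $x,x'$, and $\lambda=n\theta^2=c_0\log p$. Given $(u,u')$ but not $\mathcal D$, the products $x_ix_i'$ are independent. Their mean is $\langle u,u'\rangle/(4m)$ at time $0$ and zero at later times. Using $\KL\le\log(1+\chi^2)$ and Jensen's inequality,
\[
E\,\KL(Q\|\mathcal U)\le\log E\prod_i(1+\theta^2x_ix_i')\le\log E\exp\Big(\frac{\lambda\langle u,u'\rangle}{4m}\Big)\le\frac{\lambda\tau^2}4+\frac{\lambda^2}{16m}.
\]
For the last step, note that $\langle u,u'\rangle=r-2\sum_{I\in V}u_I'\xi_I$, where $V=\{I:u_I\ne\xi_I\}$ is a uniform subset of size $(m-r)/2$. This variable has mean $m\tau^2$, and Lemma \ref{l:aux}(b) applies. Multiplied by $N$, the last bound is at most $c_0p\log^2(p)/m\le c_0m$. Together with \eqref{e:cover}, this proves \eqref{e:info}.

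\paragraph{The new day.} Let $(I,\sigma,\chi)$ now refer to a new day. Put $F=\beta^{\star\top}W_0=f_1^\star(X)$ and $h=\sigma\xi_I1\{I\in H\}$. Then
\[
E[Fh]=P(\mathcal A)\,P(I\in H)\,\frac Np\,\frac{\theta\tau}2\ge\frac{\theta\tau}{16},\qquad E[F^2]\le\theta^2\Big(\frac{\tau^2}4+\frac1M+\frac1N\Big)\le\theta^2\tau^2 .
\]
The last inequality uses $m\le C\sqrt p\log p$, which gives $m=o(M)$ and $m=o(N)$.

Let $\tilde h=\sigma E[\xi_I|\mathcal G,I]1\{I\in H\}$. It is the conditional mean of $h$ given $\mathcal G$ and the time-$0$ variables of the new day. By Pinsker's inequality and the independence of the entries of $\xi_H$ given $\mathcal G_0$,
\[
E[\tilde h^2]=\frac1mE\sum_{J\in H}E[\xi_J|\mathcal G]^2\le\frac{2\mathcal I}m\le4c_0 .
\]
Any forecast $\hat f_1(W_0)$ with finite risk is orthogonal to $h-\tilde h$, and $E(h-\tilde h)^2\le1$. Therefore
\[
\{E(F-\hat f_1(W_0))^2\}^{1/2}\ge E[F(h-\tilde h)]\ge\theta\tau\Big(\frac1{16}-2\sqrt{c_0}\Big)\ge\frac{\theta\tau}{32}.
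\]
The Bayes risk is thus at least $c\log^2(p)/(nm)$. The definition of $m$ gives the result. \qed

\subsection{Proof of the upper bound in Proposition \ref{p:speed}}\label{s:upspeed}

Let $n_0=\lfloor n/12\rfloor$. From disjoint pairs of days, form five batches, numbered $0$ to $4$, of $n_0$ half-differences $(W^{(2i-1)}-W^{(2i)})/2$. At least $n/6$ days remain unused. A half-difference is centered and bounded by $1$. It satisfies $Y=A^\star X+\epsilon$ with $E[\epsilon X^\top]=0$ and $E[XX^\top]=\Sigma/2$.

Compute on batch $0$ the matrix $\hat A$ of Lemma \ref{l:pilot}, and put $\hat\beta^0=p^{-1}\hat A^\top\one$. Condition on this batch and on the event of the lemma. Then $v^\star=\beta^\star-\hat\beta^0$ satisfies $\|v^\star\|_1\le B:=C\sqrt\delta$.

Apply Lemma \ref{l:eg} to batch $4$, with response $\overline Y-X^\top\hat\beta^0$ and uniform prior. We have $\Ent(v^\star)\le\log(4p)$ and
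\[
\mathcal R(v)=\mathcal R(v^\star)+\tfrac12\|\Sigma^{1/2}(v-v^\star)\|_2^2,\qquad\mathcal R(v^\star)\le\kappa/p .
\]
With $\rho=\min(1/2,\delta\sqrt p)$, the estimate $\hat\beta=\hat\beta^0+\hat v$ therefore satisfies
\begin{align}\label{e:slope}
E\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|_2^2\le C\Big(\frac\rho p+\frac{\delta^2}\rho\Big)\le C\Big(\frac\delta{\sqrt p}+\delta^2\Big).
\end{align}
Since $\|\hat\beta\|_1\le C$ always, the failure of Lemma \ref{l:pilot} adds at most $Cp^{-10}\le C\delta^2$. So \eqref{e:slope} holds unconditionally.

Let $\hat b$ be the mean of $\overline Y-X^\top\hat\beta$ over the unused days, and $\hat f(X)=\hat b+X^\top\hat\beta$. Given $\hat\beta$, the expectation of $\overline{\mathcal E}(\hat f)$ is at most $(1+6/n)\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|_2^2+6\kappa/(np)$. \qed

\subsection{Proof of Proposition \ref{p:low}}

We use sign models with uniform $W_0$. In both constructions the rows of $A$ are independent given a hyperparameter, and have norm at most $\theta$. The conditional mean $\overline\beta$ of $\beta^\star$ thus satisfies
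\begin{align}\label{e:fluct}
E\|\beta^\star-\overline\beta\|_2^2\le\theta^2/p .
\end{align}

\paragraph{The first term.} Let $L=\lceil\sqrt{p/\log p}\,\rceil$ and $\theta^2=1/(16n')$. Form $L$ disjoint pools of $\lfloor q/L\rfloor\ge\sqrt p$ sources, and draw one hub uniformly in each. Every leaf picks one of the $L$ hubs uniformly, with coefficient $\theta$.

By \eqref{e:dens}, the $\chi^2$-divergence of the law of a leaf from $\mathcal U$, averaged over the source data, is $L^{-1}\{(1+\theta^2)^{n'}-1\}\le1/(8L)$. The mutual information between the hubs and the data is therefore at most $p/(8L)\le L\log(p)/8$. The hubs are independent, so Fano's inequality applies pool by pool. The expected fraction of hubs that any rule identifies is at most $(\log(p)/8+\log2)/\log\sqrt p\le1/2$.

The vector $\overline\beta$ equals $N\theta/(pL)\ge\theta/(2L)$ at the hubs and $0$ elsewhere. Guess each hub by the largest coordinate of $\hat\beta$ in its pool. A wrong guess implies a squared error of at least $\theta^2/(8L^2)$ in that pool. Hence $E\|\hat\beta-\overline\beta\|_2^2\ge\theta^2/(16L)$. This dominates \eqref{e:fluct} and is of order $\sqrt{\log p}/(n\sqrt p)$.

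\paragraph{The second term.} We may assume that $p\ge n^2$, as the first term is larger otherwise. Set
\[
L=2n',\qquad D=\lceil4\log p\rceil,\qquad\theta^2=D/(e^3n').
\]
By Lemma \ref{l:aux}(c) and the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, with total variation at most $1$, such that
\[
\int z\,d\nu=1/D,\qquad\int z^j\,d\nu=0\quad\text{for }j=0\text{ and }2\le j\le D .
\]
Let $\nu_0\ge|\nu|$ be a probability measure on $[-1,1]$. Draw $\xi_1,\ldots,\xi_L$ independently with density $\cos^2(\pi z/2)$ on $[-1,1]$. Each leaf picks a parent $l$ uniformly among the first $L$ sources, and a coefficient $\theta z$ with $z\sim\nu_0+\xi_l\nu$. On these $L$ coordinates,
\[
\overline\beta=\text{a known vector}+g\,\xi,\qquad g=N\theta/(pDL).
\]

Let $\mathbf X=(x_1,\ldots,x_L)\in\mathbb R^{n'\times L}$. Expanding \eqref{e:dens}, the density of a leaf given $(\xi,\mathbf X)$ is
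\[
P_0(y)+\frac\theta{DL}\langle y,\mathbf X\xi\rangle+R_\xi(y).
\]
Here $P_0$ does not depend on $\xi$, and $R_\xi$ contains only monomials in $y$ of degree $j>D$, with coefficients bounded by $\theta^j$. Thus
\[
\|R_\xi\|^2_{L_2(\mathcal U)}\le\sum_{j>D}\binom{n'}j\theta^{2j}\le\sum_{j>D}\Big(\frac{en'\theta^2}j\Big)^j\le e^{-2D}.
\]
If $\mathbf X\xi=\mathbf X\xi'$, the two laws of the leaf data are consequently within $Ne^{-D}\le p^{-3}$ in total variation.

Given $\hat\beta$, solve the affine relation above for $\xi$ and project on $[-1,1]^L$. The result $\hat\xi$ satisfies $g\|\hat\xi-\xi\|_2\le\|\hat\beta-\overline\beta\|_2$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $(\mathbf X,\mathbf X\xi)$. Let $\tilde\xi$ be the same estimator, applied to leaf data generated from $\xi'$. Then
\[
E\|\hat\xi-\xi\|_2^2\ge E\|\tilde\xi-\xi\|_2^2-4Lp^{-3},
\]
and $\tilde\xi$ is independent of $\xi$ given $(\mathbf X,\mathbf X\xi)$.

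Fix $\mathbf X$, which is independent of $\xi$. Let $\Pi$ be the orthogonal projector on its kernel, so that $\tr\Pi\ge n'$. The prior score $\phi=(-\pi\tan(\pi\xi_l/2))_l$ satisfies $E[\phi\phi^\top]=\pi^2I$ and $E[\xi\phi^\top]=-I$. The prior density is $C^1$ with compact support, so its derivatives along the kernel integrate to zero on each translate of the kernel. That is, $E[\Pi\phi\,|\,\mathbf X\xi]=0$. It follows that
\[
\tr\Pi=E\langle\tilde\xi-\xi,\Pi\phi\rangle\le\{E\|\tilde\xi-\xi\|_2^2\}^{1/2}\,\pi\sqrt{\tr\Pi},
\]
so $E\|\tilde\xi-\xi\|_2^2\ge n'/\pi^2$. We obtain $E\|\hat\beta-\overline\beta\|_2^2\ge cg^2n'\ge c/(n^2\log p)$. Since $p\ge n^2$, the term \eqref{e:fluct} is at most $C\log(p)/n^3$ and is negligible. \qed

\subsection{Proof of Proposition \ref{p:up}}

Use the batches and the pilot $\hat\beta^0$ of Appendix \ref{s:upspeed}. In batches $1$ to $4$, keep only the first transition. Its covariate has covariance $\Gamma=\cov(W_0)/2$, with eigenvalues in $[1/(2\kappa),\kappa/2]$.

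The final estimator is projected on the Euclidean ball of radius $\sqrt{\kappa T}$, which contains $\beta^\star$ by Lemma \ref{l:pilot}. It is set to $0$ if one of its steps is undefined. Events of probability $O(p^{-10})$ can therefore be ignored.

Condition on batch $0$ and on the event of Lemma \ref{l:pilot}. Define
\[
\mu=\sqrt{n_0}(A^\star-\hat A),\qquad u_\ell=\sum_k\mu_{k\ell},\qquad d_\ell=|\{k:\mu_{k\ell}\ne0\}| .
\]
Then
\begin{align}\label{e:mu}
\beta^\star-\hat\beta^0=\frac u{p\sqrt{n_0}},\qquad\max_k\|\mu_k\|_1\le C\sqrt{\log p},\qquad\sum_\ell d_\ell\le2sp .
\end{align}
Let $Z^{(1)},Z^{(2)},Z^{(3)}$ be the scores of Lemma \ref{l:score} on batches $1$ to $3$, and $\eta=\log^2(p)/\sqrt n$. We also condition on the initial states in these batches and on the event of that lemma. The scores are then independent across batches and across $k$.

\subsubsection*{The case $p\le n^{2-\alpha}$}

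Let $\Lambda=\sqrt{p\log p}$, $V_\ell=\sum_k\mu_{k\ell}^2$ and $\hat V_\ell=\sum_kZ^{(1)}_{k\ell}Z^{(2)}_{k\ell}$. The bias of $\hat V_\ell$ is at most $V_\ell/4+Cp\eta^2$, and $p\eta^2\le\Lambda$. Its centered part is the sum of a sub-Gaussian term with variance proxy $C(V_\ell+p\eta^2)$ and of $p$ independent centered terms with bounded sub-exponential norm. By Bernstein's inequality, with probability $1-O(p^{-10})$,
\[
|\hat V_\ell-V_\ell|\le V_\ell/2+C_2\Lambda\qquad\text{for all }\ell .
\]
Let $J=\{\ell:\hat V_\ell\ge2C_2\Lambda\}$. On $J$ we have $V_\ell\ge c\Lambda$, and $\sum_\ell V_\ell\le Cp\log p$. Hence $|J|\le C\Lambda=o(n)$. Off $J$ we have $V_\ell\le C\Lambda$, so
\[
\sum_{\ell\notin J}u_\ell^2\le\sum_{\ell\notin J}d_\ell V_\ell\le Cp\Lambda .
\]

On batch $4$, regress $\overline Y-X^\top\hat\beta^0$ on the coordinates in $J$ by least-squares. Call the result $\hat v$, and put $\hat\beta=\hat\beta^0+\hat v$. Let $v^\circ$ be the population solution. As $\Gamma$ is well-conditioned, \eqref{e:mu} and the last display give
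\[
\|\hat\beta^0+v^\circ-\beta^\star\|_2^2\le C\Lambda/(np).
\]
The population residual $e$ therefore satisfies $E[e^2]\le C/p$, and $E[eX_J]=0$. By Lemma \ref{l:aux}(d), the sample Gram matrix on $J$ is bounded below by $I/(4\kappa)$ with probability $1-O(p^{-10})$. On that event,
\[
\|\hat v-v^\circ\|_2^2\le C\Big\|n_0^{-1}\sum_ie^{(i)}X_J^{(i)}\Big\|_2^2 .
\]
The covariates are bounded by $1$, so the right-hand side has mean at most $C|J|/(np)$. The total error is at most $C\Lambda/(np)=C\sqrt{\log p}/(n\sqrt p)$.

\subsubsection*{The case $p\ge n^{2+\alpha}$}

\paragraph{Step 1: deconvolution.} Let $\gamma=\alpha/8$ and $\omega^2=2\gamma\log(n)/(3C_1)$, with $C_1$ from Lemma \ref{l:score}. Then $c\log p\le\omega^2\le\log p$. Define
\[
h(x)=1-\frac{\sin(\omega x)}{\omega x},\quad h(0)=0,\qquad\zeta(x)=\min(1,\omega|x|).
\]
We have $c\zeta^2\le h\le2\zeta^2$ and
\begin{align}\label{e:h}
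|x-xh(x)^2|=\frac{|\sin(\omega x)|}\omega\,(1+h(x))\le\frac{3\zeta(x)}\omega .
\end{align}
By \eqref{e:mu}, also $|\mu_{k\ell}|\le C\omega\zeta(\mu_{k\ell})$. For $b=1,2,3$, put
\[
H^{(b)}_{k\ell}=1-\frac1\omega\int_0^\omega\exp\big(t^2\hat\varsigma^{(b)}_{k\ell}/2\big)\cos\big(tZ^{(b)}_{k\ell}\big)\,dt .
\]
Lemma \ref{l:score} gives $EH^{(b)}_{k\ell}=h(\mu_{k\ell})+O(\eta)$ and $|H^{(b)}_{k\ell}|\le2n^{\gamma/3}$. Introduce the statistics
\[
F_\ell=\sum_kZ^{(1)}_{k\ell}H^{(2)}_{k\ell}H^{(3)}_{k\ell},\qquad G_\ell=\sum_kH^{(1)}_{k\ell}H^{(2)}_{k\ell}H^{(3)}_{k\ell},
\]
and the soft counts $r_\ell=\sum_k\zeta(\mu_{k\ell})$ and $g_\ell=\sum_kh(\mu_{k\ell})^3$. By H\"older's inequality,
\begin{align}\label{e:holder}
r_\ell\le d_\ell,\qquad g_\ell\le8d_\ell,\qquad r_\ell^6\le Cd_\ell^5g_\ell .
\end{align}

Abbreviate $h=h(\mu_{k\ell})$. The $k$-th summand of $G_\ell$ has mean $h^3+O(h^2\eta+h\eta^2+\eta^3)$, which is within $h^3/2+C\eta^3$ of $h^3$. The $k$-th summand of $F_\ell$ has mean $\mu_{k\ell}h^2+O(|\mu_{k\ell}|\eta+h^2\eta+\eta^3)$. By \eqref{e:h} and $\eta\omega^2\le1$, this is within $C\zeta(\mu_{k\ell})/\omega+C\eta^3$ of $\mu_{k\ell}$. The use of three independent factors is what reduces the bias of a zero entry to $O(\eta^3)$.

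All summands have sub-Gaussian norm at most $Cn^\gamma$. With probability $1-O(p^{-10})$, all the sums are thus within $Cn^\gamma\sqrt{p\log p}$ of their means. Since $p\ge n^{2+8\gamma}$ and $\gamma\le1/8$, both this quantity and $p\eta^3$ are $o(e_0)$, where $e_0=pn^{-1-2\gamma}$. Hence, for all $\ell$,
\begin{align}\label{e:FG}
|G_\ell-g_\ell|\le g_\ell/2+e_0,\qquad|F_\ell-u_\ell|\le C_3r_\ell/\omega+e_0 .
\end{align}

\paragraph{Step 2: the remaining error.} Let $t_0=pn^{-1-\gamma}$ and $J=\{\ell:G_\ell\ge t_0\}$. By \eqref{e:FG}, on $J$ we have $g_\ell\ge t_0/2$ and $g_\ell/4\le G_\ell\le2g_\ell$. Off $J$ we have $g_\ell\le4t_0$. In particular $|J|\le Cn^{1+\gamma}$. Set
\[
\hat\beta^1_\ell=\hat\beta^0_\ell+\frac{F_\ell1\{\ell\in J\}}{p\sqrt{n_0}},\qquad z=p\sqrt{n_0}\,(\beta^\star-\hat\beta^1).
\]
Off $J$, \eqref{e:holder} gives $|z_\ell|=|u_\ell|\le C\omega r_\ell\le C\omega d_\ell^{5/6}t_0^{1/6}$. For the analysis only, split $z=z'+z''$ as follows.
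\begin{itemize}
\item If $\ell\in J$, let $z'_\ell$ be $z_\ell$ clipped to $[-C_3r_\ell/\omega,C_3r_\ell/\omega]$. Then $|z''_\ell|\le e_0$.
\item If $\ell\notin J$ and $d_\ell>p/n$, let $z'_\ell=z_\ell$. Then $|z'_\ell|\le C\omega n^{-\gamma/6}d_\ell$.
\item If $\ell\notin J$ and $d_\ell\le p/n$, let $z''_\ell=z_\ell$. Then $|z''_\ell|^2\le C\omega^2n^{-\gamma/3}d_\ell\,p/n$.
\end{itemize}
Summing with \eqref{e:mu}, we get
\begin{align}\label{e:split}
\|z'\|_1\le B_0:=\frac{C_4p}\omega,\qquad\|z''\|_2^2\le C\frac{p^2}n\big(n^{-3\gamma}+\omega^2n^{-\gamma/3}\big)\le\frac{p^2}{n\omega^2}.
\end{align}

\paragraph{Step 3: correction with a learned prior.} Let $\pi_\ell$ be proportional to $1+G_\ell1\{\ell\in J\}$. The normalizing constant is at most $Cp$. For $\ell\in J$, \eqref{e:holder} gives
\[
\frac{|z'_\ell|}{B_0\pi_\ell}\le\frac{Cr_\ell}{g_\ell}\le C\Big(\frac{d_\ell}{r_\ell}\Big)^5,\qquad\text{so}\qquad|z'_\ell|\log_+\frac{|z'_\ell|}{B_0\pi_\ell}\le\frac{Cr_\ell}\omega\Big(1+\log\frac{d_\ell}{r_\ell}\Big)\le\frac{Cd_\ell}\omega .
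\]
For $\ell\notin J$ the logarithm is at most $C\log p$, and the factor $n^{-\gamma/6}$ gives the same final bound. Consequently
\begin{align}\label{e:ent}
\sum_\ell\frac{|z'_\ell|}{B_0}\log_+\frac{|z'_\ell|}{B_0\pi_\ell}\le C .
\end{align}

Apply Lemma \ref{l:eg} to batch $4$, with response $\overline Y-X^\top\hat\beta^1$, prior $\pi$, radius $B=B_0/(p\sqrt{n_0})$ and $\rho=1/2$. Put $\hat\beta=\hat\beta^1+\hat v$. Here $\mathcal R(v)$ is the sum of a noise variance, at most $\kappa/p$, and of $\|\Gamma^{1/2}(\hat\beta^1+v-\beta^\star)\|_2^2$. Compare with $v=z'/(p\sqrt{n_0})$, for which $\Ent(v)\le C$ by \eqref{e:ent}. Using \eqref{e:split},
\[
E\|\hat\beta-\beta^\star\|_2^2\le C\Big(\frac1p+\frac{\|z''\|_2^2}{p^2n}+\frac{B^2}n\Big)\le\frac C{n^2\log p}.
\]
\qed

\section{Intermediate results}

The first lemma is the standard $\ell_1$-bound for the LASSO (Proposition 7 in Bouchouia and Portier, 2019), with an explicit probability. Let $\sigma_k^2$ be the variance of $\epsilon_{k,1}$ for a half-difference.

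\begin{lemma}\label{l:pilot}
Under Assumptions \ref{a1} and \ref{a2}, we have $\max_k\|A_k^\star\|_2\le\sqrt{\kappa T}$. From one batch, one can compute numbers $\hat\sigma_k^2$ and a matrix $\hat A$ whose rows have at most $s$ nonzero entries and $\ell_1$-norm at most $C$, such that with probability at least $1-p^{-10}$,
\[
\max_k\|\hat A_k-A_k^\star\|_1\le C\sqrt\delta,\qquad\max_k|\hat\sigma_k^2-\sigma_k^2|\le C\sqrt\delta .
\]
\end{lemma}

\begin{proof}
The vector $A_k^\star$ lies in the cone of Assumption \ref{a2}, so $\|A_k^\star\|_2^2\le\kappa A_k^{\star\top}\Sigma A_k^\star\le\kappa T$. Hence $\|A_k^\star\|_1\le\sqrt{s\kappa T}$, and the residuals are bounded by $C$. By Hoeffding's inequality, with the stated probability, the batch averages of all entries of $XX^\top$ and $\epsilon X^\top$, and of all $\epsilon_{k,1}^2$, are within $C'\sqrt\delta$ of their means.

For each $k$, minimize $n_0^{-1}\sum_i\|Y_k^{(i)}-X^{(i)\top}v\|_2^2+2\lambda\|v\|_1$ with $\lambda=2C'\sqrt\delta$. Let $\Delta$ be the error and $\hat\Sigma$ the sample Gram matrix. Comparing with $v=A_k^\star$ gives $\Delta^\top\hat\Sigma\Delta\le\lambda(3\|\Delta_{S_k}\|_1-\|\Delta_{S_k^c}\|_1)$. So $\Delta$ lies in the cone, and
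\[
\|\Delta\|_1^2\le16s\kappa\,\Delta^\top\Sigma\Delta\le C\lambda\|\Delta\|_1+C\sqrt\delta\,\|\Delta\|_1^2 .
\]
As $\delta\to0$, this gives $\|\Delta\|_1\le C\sqrt\delta$. Keep the $s$ largest entries of each row, which at most doubles the error. Replace by zero any row with $\ell_1$-norm above $\sqrt{s\kappa T}+1$, which changes nothing on the event considered.

Finally, let $\hat\sigma_k^2$ be the mean squared fitted residual at time $1$. Each fitted residual is within $C\sqrt\delta$ of the true one, which gives the second bound.
\end{proof}

The next lemma is the small-loss analysis of exponentiated gradient (Kivinen and Warmuth, 1997), written for a general prior.

\begin{lemma}\label{l:eg}
Consider $n_0$ independent copies of $(X,\tilde Y)$, with $X\in[-1,1]^{p\times T}$ and $\tilde Y\in\mathbb R^T$ bounded. Let $\mathcal R(v)=E\|\tilde Y-X^\top v\|_2^2$. Given $B>0$, $\rho\in(0,1/2]$ and a positive probability vector $\pi$, there is an estimator with $\|\hat v\|_1\le B$ such that, whenever $\|v\|_1\le B$,
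\[
(1-\rho)E\,\mathcal R(\hat v)\le\mathcal R(v)+\frac{2TB^2}{\rho n_0}\Ent(v),\qquad\Ent(v)=\log4+\sum_\ell\frac{|v_\ell|}B\log_+\frac{|v_\ell|}{B\pi_\ell}.
\]
\end{lemma}

\begin{proof}
Let $q_1$ give mass $1/2$ to the point $0$ and mass $\pi_\ell/4$ to each of $\pm Be_\ell$. At step $i$, let $v_i$ be the mean of $q_i$ and let $L_i$ be the squared loss on the $i$-th copy. Update
\[
q_{i+1}(x)\propto q_i(x)\exp\{-t\langle\nabla L_i(v_i),x\rangle\},\qquad t=\rho/(2TB^2).
\]
On the support of $q_i$, we have $\langle\nabla L_i(v_i),x\rangle^2\le4TB^2L_i(v_i)$.

The vector $v$ is the mean of the law $q$ with mass $|v_\ell|/B$ at $\mathrm{sign}(v_\ell)Be_\ell$ and the remaining mass at $0$, and $\KL(q\|q_1)\le\Ent(v)$. Bound each normalizing constant from above by Hoeffding's lemma, and their product from below by the Gibbs variational inequality with $q$. With convexity, this gives
\[
\sum_i\{L_i(v_i)-L_i(v)\}\le\sum_i\langle\nabla L_i(v_i),v_i-v\rangle\le\frac{\Ent(v)}t+\rho\sum_iL_i(v_i).
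\]
Take expectations, using that $v_i$ is independent of the $i$-th copy. Then apply Jensen's inequality to $\hat v=n_0^{-1}\sum_iv_i$.
\end{proof}

\begin{lemma}\label{l:score}
Let Assumption \ref{a1} hold and $P\in\mathcal P_0$, and condition on batch $0$ and on the event of Lemma \ref{l:pilot}. From another batch one can compute scores $Z_{k\ell}$ and numbers $\hat\varsigma_{k\ell}\in[0,C_1]$, where $C_1\ge1$, with the following properties. Outside an event of probability $O(p^{-10})$ determined by the initial states of the batch, and conditionally on these states, the rows of $Z$ are independent and $Z_{k\ell}-EZ_{k\ell}$ has sub-Gaussian norm at most $C$. Moreover, uniformly in $k$, $\ell$ and $|t|\le\sqrt{\log p}$,
\[
EZ_{k\ell}=\mu_{k\ell}+O(\eta),\qquad E\exp\big(t^2\hat\varsigma_{k\ell}/2+\mathrm itZ_{k\ell}\big)=\exp(\mathrm it\mu_{k\ell})+O(\eta),
\]
where $\mu=\sqrt{n_0}(A^\star-\hat A)$ and $\eta=\log^2(p)/\sqrt n$.
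\end{lemma}

\begin{proof}
Let $\mathbf X\in\mathbb R^{n_0\times p}$ be the design of the first transition. Let $\mathbf y_k$ and $\mathbf e_k$ be the outputs and the residuals of section $k$. Following Javanmard and Montanari (2014), choose as a function of $\mathbf X$ a vector $w_\ell\in\mathbb R^{n_0}$ such that
\[
\|w_\ell\|_2\le C,\qquad\|w_\ell\|_\infty\le C\sqrt\delta,\qquad\|n_0^{-1/2}\mathbf X^\top w_\ell-e_\ell\|_\infty\le C\sqrt\delta .
\]
These convex constraints are feasible for all $\ell$ with probability $1-O(p^{-10})$. Indeed, the entries of $\mathbf X\Gamma^{-1}e_\ell$ are independent with bounded sub-Gaussian norm by Assumption \ref{a4}. So $n_0^{-1/2}\mathbf X\Gamma^{-1}e_\ell$ satisfies them by Bernstein's inequality and a union bound. Put
\[
Z_{k\ell}=\langle w_\ell,\mathbf y_k-\mathbf X\hat A_k\rangle=\langle n_0^{-1/2}\mathbf X^\top w_\ell,\mu_k\rangle+\langle w_\ell,\mathbf e_k\rangle,\qquad\hat\varsigma_{k\ell}=\hat\sigma_k^2\|w_\ell\|_2^2 .
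\]
By \eqref{e:mu}, the first inner product is $\mu_{k\ell}+O(\log(p)/\sqrt n)$. Given the initial states, all entries of all $\mathbf e_k$ are independent, centered and bounded, and those of $\mathbf e_k$ have variance $\sigma_k^2$. This proves all claims but the last.

Since $|t|\,\|w_\ell\|_\infty\to0$, a Taylor expansion of each factor gives
\[
Ee^{\mathrm it\langle w_\ell,\mathbf e_k\rangle}=\exp\big\{-t^2\sigma_k^2\|w_\ell\|_2^2/2+O(|t|^3\sqrt\delta)\big\}.
\]
The total error in the exponent is $O(|t|\log(p)/\sqrt n+t^2\sqrt\delta+|t|^3\sqrt\delta)=O(\eta)$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{l:aux}
The following classical facts hold.
\begin{enumerate}[(a)]
\item (Cover and Thomas, 2006, Lemma 17.5.1.) If $0\le\tau<1$ and $j=m(1+\tau)/2$ is an integer, then $2^{-m}\binom mj\ge e^{-m\tau^2}/\sqrt{2m}$.
\item (Hoeffding, 1963, Theorem 4 and Hoeffding's lemma.) If $S$ is the sum of $j$ values drawn without replacement from a population in $[-1,1]$, then $Ee^{t(S-ES)}\le e^{jt^2/2}$ for all real $t$.
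\item (Bernstein's polynomial inequality.) A real polynomial $Q$ of degree at most $D$ satisfies $|Q'(0)|\le D\max_{[-1,1]}|Q|$.
\item (Vershynin, 2018, Theorem 4.6.1.) Consider $n$ independent copies of a centered vector in $\mathbb R^d$ with identity covariance and sub-Gaussian norm at most $\psi$. There is $c>0$, depending only on $\psi$, such that if $d\le cn$, their sample Gram matrix is bounded below by $I/2$ with probability at least $1-2e^{-cn}$.
\end{enumerate}
\end{lemma}

\end{appendices}
\end{document}
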